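# Minimax limits of Bayesian data fusion from Laplace approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed Bayesian inference, agents often report Laplace approximations of their local posteriors, and a central node multiplies them and removes the repeated prior. We determine how far any other fusion rule can improve on this. Suppose $M$ agents share $N$ observations of a $d$-dimensional parameter, and the node knows the prior but not the observation model. The minimax Kullback–Leibler divergence from the centralized posterior has three regimes. It vanishes for $M\ll N^{1/2}$, tends to the universal constant $\frac d2\log\frac{d+4}{2}$ for $N^{1/2}\ll M\ll N^{3/4}$, and equals $\frac d2\log(M^4/N^3)+O(1)$ for $N^{3/4}\le M\le N^{1-\varepsilon}$. The standard rule loses order $M^2/N$. A closed-form correction, which needs no extra communication, attains the last two values.

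## I. Introduction and related works

A fusion node that receives exact local posteriors and knows their shared prior can rebuild the centralized posterior. Wu, Imbiriba, Elvira and Closas [1] call this the rule under conditionally independent likelihoods (CIL). They compare it with the plain product of posteriors (CIP), and show that the gap grows with the number of agents and closes as the prior flattens. For nonlinear models they apply both rules to local Laplace approximations. CIL is then no longer exact, which raises the question of what the best use of these messages is.

Precision-weighted fusion also appears in aggregated estimating equations [2] and Bayesian federated inference [3]. Local bias is known to limit plain averaging to about $N^{1/2}$ agents [4], [5]. The usual remedies ask more of the agents: subsampled estimates, which reach $N^{2/3}$ agents [4], third derivatives [6], or further communication rounds [7]. The closest lower bound is due to Liu and Ihler [8]. It covers arbitrary combinations of local maximum likelihood estimates, for a known model and fixed $M$, where the loss is of second order. The bounds in [9] instead restrict the number of transmitted bits.

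In this paper the messages are kept as they are, and the fusion rule is arbitrary. We show that the node can estimate the common bias from the asymmetry of the reported modes, without knowing the model. This multiplies the variance by $(d+4)/2$, and we prove that the resulting loss cannot be reduced. We then construct models whose messages are indistinguishable although their true parameters differ by order $(M/N)^2$. As a result, no rule has bounded loss beyond $N^{3/4}$ agents.

Several ingredients are classical. The bias calculation uses Bartlett's identities [10], as in [11]. The correction is motivated by the $p^*$ formula [12] and by Haldane's approximation of a mode [13]. For $d=1$, the factor $5/2$ can be read from the information matrix of Prentice's log-gamma family at the normal distribution [14]. To our knowledge, the fusion rule and both lower bounds are new.

Section II gives the setting, Section III the fusion rules, and Section IV the results. Section V works through an example, and Section VI concludes. The proofs are in the appendices.

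## II. Bayesian data fusion schemes

Let $\Theta=[-1,1]^d$, with shared prior $p(\theta)\propto e^{-|\theta|^2/(2q_0)}$ and $q_0\in(0,\infty]$. Each of $M$ agents holds a set $\mathcal D_m$ of $n$ observations. The pooled data $\mathcal D$ consist of $N=Mn$ i.i.d. draws from $p(x|\theta)$. In all limits $N\to\infty$, while $d$ and $q_0$ are fixed and $M\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

A model is a family of positive densities whose logarithm $\ell(x,t)=\log p(x|t)$ is smooth in $t\in\Theta$. Given $c_0>0$ and $(B_k)$, the class $\mathcal P$ contains the models such that, for all $\theta,t\in\Theta$ and $k\ge1$,

$$\mathrm{KL}\big(p(\cdot|\theta)\,\|\,p(\cdot|t)\big)\ge c_0|t-\theta|^2,\qquad 
\mathbb E_\theta\max_{1\le j\le k}\sup_{u\in\Theta}\|\nabla^j\ell(X,u)\|^k\le B_k. \tag{1}$$

Agent $m$ sends its Laplace approximation $\mathcal N(\theta_m,C_m)$:

$$\theta_m=\arg\max_{t\in\Theta}p(t|\mathcal D_m),\qquad C_m^{-1}=-\nabla^2\log p(\theta_m|\mathcal D_m).$$

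A *fusion rule* is any measurable map from the $M$ messages to a distribution $q$ on $\mathbb R^d$. It may depend on $n$, $M$, the prior and $\mathcal P$. Like CIL and CIP, it does not depend on the model. Its risk and the minimax risk are

$$\mathrm{KL}_M(q)=\mathbb E_\theta\,\mathrm{KL}\big(p(\cdot|\mathcal D)\,\|\,q\big),\qquad 
\mathcal R_M=\inf_q\ \sup_{\mathcal P}\ \sup_{\theta\in[-1/2,1/2]^d}\mathrm{KL}_M(q).$$

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $h$ | $n^{-1/2}$ |
| $\lambda_k$, $\mathcal I$ | $\mathbb E_\theta\nabla^k\ell(X,\theta)$, and the Fisher information $-\lambda_2$ |
| $\beta$ | The vector $\beta_i=\frac12\sum_{j,k}(\lambda_3)_{ijk}(\mathcal I^{-1})_{jk}$ |
| $T[u,v]$ | The tensor $T$ contracted with $u$ and $v$ |
| $\mathbf I$, $G$ | The identity matrix, and a standard normal vector |
| $\mathsf I(\cdot\,;\cdot)$ | Mutual information |

## III. Fusion of Gaussian estimators

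**CIL fusion rule.** The rule of [1] returns $\mathcal N(\mu,\Lambda^{-1})$, where

$$\Lambda=\sum_{m=1}^MC_m^{-1}-\frac{M-1}{q_0}\mathbf I,\qquad \mu=\Lambda^{-1}\sum_{m=1}^MC_m^{-1}\theta_m .$$

It coincides with CIP when $q_0=\infty$.

**Skewness-corrected fusion rule.** Let $Q_m=(\theta_m-\mu)^\top C_m^{-1}(\theta_m-\mu)$. The corrected rule returns $\mathcal N(\mu^+,\omega\Lambda^{-1})$, where

$$\mu^+=\mu+\frac12\Lambda^{-1}\sum_{m=1}^M(d+2-Q_m)\,C_m^{-1}(\theta_m-\mu),\qquad 
\omega=\frac{d+4}2+\frac{M^4}{N^3}. \tag{2}$$

In both rules we clip the eigenvalues of $\Lambda$ to $[1,N^2]$ and project the means onto $\Theta$. This safeguard acts only on very rare events.

To see the idea, take a scalar location model with a flat prior. Given the residuals, the density of $\theta_m$ is a reflected copy of the likelihood and peaks at $\theta$ [12]. The node should therefore estimate the mode of the distribution of the reports. For a nearly normal law with cumulants $\kappa_j$, the mode is close to $\kappa_1-\kappa_3/(2\kappa_2)$ [13]. Equation (2) is a precision-weighted version of this formula.

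## IV. Convergence analysis and lower bounds

**Theorem 1.** *Uniformly over $\mathcal P$ and $\theta\in[-\frac12,\frac12]^d$:*

1. *CIL has risk $\frac{M^2}{2N}\big(\beta^\top\mathcal I^{-1}\beta+o(1)\big)+o(1)$.*
2. *If $M\to\infty$ and $M=o(N^{3/4})$, rule (2) has risk $\frac d2\log\frac{d+4}2+o(1)$.*
3. *For every $M\le N^{1-\varepsilon}$, rule (2) has risk at most $\frac d2\log(1+M^4/N^3)+O(1)$.*

*Proof.* See Appendix A. ∎

The lower bounds need a large enough class: $c_0\le1/4$, and each $B_k$ above a constant that depends only on $k,d,q_0,\varepsilon$.

**Theorem 2.** *If $M/N^{1/2}\to\infty$, then $\liminf\mathcal R_M\ge\frac d2\log\frac{d+4}2$.*

*Proof.* See Appendices B and C. ∎

**Theorem 3.** *There is $c>0$ with the following property. For large $n$ and each $\theta\in[-cn^{-2},cn^{-2}]^d$, some model in $\mathcal P$, at true value $\theta$, produces $M$ messages whose joint law is within $O(1/n)$ in total variation of a law that does not depend on $\theta$. Consequently,*

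$$\mathcal R_M\ge\frac d2\log\frac{M^4}{N^3}-O(1).$$

*Proof.* See Appendices B and D. ∎

Together, the theorems give

$$\mathcal R_M=\begin{cases}
o(1), & M\ll N^{1/2},\\[3pt]
\dfrac d2\log\dfrac{d+4}2+o(1), & N^{1/2}\ll M\ll N^{3/4},\\[7pt]
\dfrac d2\log\dfrac{M^4}{N^3}+O(1), & N^{3/4}\le M\le N^{1-\varepsilon}.
\end{cases}$$

In the middle range the worst-case risk of CIL diverges, while the optimal risk stays at a level fixed by the dimension alone. The results hold for a flat prior, so this loss is separate from the repeated use of the prior studied in [1]. The hard models are small, infinitely smooth perturbations of a linear Gaussian model, in which CIL is exact up to boundary effects.

## V. A worked example

Take exponential observations with rate $r=2+\theta$ and a flat prior, and ignore the exponentially rare event that a mode reaches the boundary. Let $y$ be $r$ times the local sample mean, so that $y$ is gamma with shape and rate $n$. Then

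$$S=C_m^{-1}(\theta_m-\theta)=\frac{ny(1-y)}r,\qquad Q=C_m^{-1}(\theta_m-\theta)^2=n(1-y)^2 .$$

The central moments of $y$ of orders two to four are $1/n$, $2/n^2$ and $3/n^2+6/n^3$. Hence

$$\mathbb E S=-\frac1r,\qquad \mathbb E\Big[S+\tfrac12(3-Q)S\Big]=\frac3{nr}.$$

The correction reduces the bias by a factor $n/3$. For $N=10^6$ and $M=10^4$, the leading terms in Theorem 1 are $50$ nats for CIL and $0.46$ nats for rule (2). These values come from the asymptotic formulas; we ran no simulations.

## VI. Conclusions

When agents send Laplace approximations, CIL is asymptotically optimal for $o(N^{1/2})$ agents. With more agents it can be improved substantially, but every model-free rule loses at least $\frac d2\log\frac{d+4}2$ nats asymptotically in the worst case, and the loss diverges beyond $N^{3/4}$ agents. Rule (2) meets both limits. The analysis assumes a well-specified model, equal sample sizes and fixed dimension. We have not determined the exact constants at $M\asymp N^{1/2}$ or the bounded term in the last regime.

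## Appendix A. Proof of Theorem 1

For a random variable, $O(a)$ means that every $L^p$ norm is at most $C_pa$, uniformly over the models considered. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. Since $N\le n^{1/\varepsilon}$, a union of $M$ negligible events is negligible. Such events can be ignored for any quantity that is $O(N^C)$, and the safeguard ensures this for the divergences.

Off negligible events, both rules commute with linear changes of variable. The eigenvalues of $\mathcal I$ are bounded above and below by (1), so we assume $\mathcal I=\mathbf I$. Condition (1) also justifies differentiating $\int p(x|t)\,dx=1$ under the integral.

**Local expansion.** For one agent, put

$$Z_k=h\sum_{i=1}^n\big(\nabla^k\ell(X_i,\theta)-\lambda_k\big),\quad U=\frac{\theta_m-\theta}h,\quad J=\frac{C_m^{-1}}n,\quad \rho=\nabla\log p(\theta).$$

By the Rosenthal and Sobolev inequalities, the average of $\ell(X_i,\cdot)-\ell(X_i,\theta)$ is within $O(h)$ of its mean in every $C^k$ norm. By (1), off a negligible event the mode lies in a fixed small ball about $\theta$ on which this average is strongly concave. Hence $U=O(1)$.

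Write $L_k=\lambda_k+hZ_k+h^2\nabla^k\log p(\theta)$. Taylor's formula gives

$$Z_1+h\rho+\sum_{k=1}^3\frac{h^{k-1}}{k!}L_{k+1}[U^k]=O(h^3),\qquad 
J=-\sum_{k=0}^2\frac{h^k}{k!}L_{k+2}[U^k]+O(h^3).$$

Successive substitution expresses $U$ and $J$ as polynomials in $(h,Z)$, up to $O(h^3)$. The equations are preserved by $(h,Z,U,J)\mapsto(-h,-Z,-U,J)$. Moments of $Z$ of odd order are odd polynomials in $h$, and those of even order are even. Thus, for a polynomial $F$,

$$\mathbb EF(U,J)=\begin{cases}c_Fh+O(h^3),&F\text{ odd in }U,\\ \mathbb EF(G,\mathbf I)+O(h^2),&F\text{ even in }U,\end{cases} \tag{3}$$

where $c_F$ depends on the model and $\theta$ but not on $n$.

**The bias identity.** To first order,

$$JU=Z_1+h\rho-\tfrac h2\lambda_3[Z_1,Z_1]+O(h^2),$$
$$U^\top JU=|Z_1|^2+2h\rho^\top Z_1+hZ_2[Z_1,Z_1]+O(h^2).$$

Multiply these and use the Gaussian fourth-moment formula. With subscripts on $\ell$ denoting derivatives, the coefficient of $h$ in $\mathbb E[(U^\top JU)(JU)_i]$ is

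$$(d+2)(\rho_i-\beta_i)+\sum_j\mathbb E\big[\ell_i\ell_j^2+\ell_i\ell_{jj}+2\ell_j\ell_{ij}\big].$$

Bartlett's third identity says that the sum equals $-\sum_j\mathbb E\ell_{ijj}=-2\beta_i$. From now on let $F(U,J)=(d+2-U^\top JU)JU$. By (3),

$$\mathbb E[JU]=h(\rho-\beta)+O(h^3),\qquad \mathbb EF(U,J)=2h\beta+O(h^3). \tag{4}$$

**The centralized posterior.** Let bars denote averages over agents. The local expansion, applied to all $N$ samples, shows that the pooled mode is $\hat\theta=\theta+h\bar Z_1+O(1/N)$.

Put $w=\sqrt N(t-\hat\theta)$. Off a negligible event, the log posterior minus its maximum is at most $-c|w|^2$, and it equals $-|w|^2/2+O(N^{-1/2})(|w|^2+|w|^3)$. Integrating shows that the posterior of $w$ is within $O(N^{-1/2})$ of the standard normal in total variation, mean, covariance and entropy.

By (3), $\Lambda/N=\mathbf I+O(h^2+hM^{-1/2})$. So for $\omega\ge1$ and any fused mean $\nu$,

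$$2\,\mathrm{KL}\big(p(\cdot|\mathcal D)\,\|\,\mathcal N(\nu,\omega\Lambda^{-1})\big)=d\log\omega-d+\frac{d+N|\nu-\hat\theta|^2}{\omega}\big(1+O(h)\big)+O(h). \tag{5}$$

**The two rules.** Let $\delta=(\mu-\theta)/h$. The definition of CIL gives $(\Lambda/N)\delta=\overline{JU}-h\rho(M-1)/M$. The variables $J_mU_m-Z_{1,m}$ are independent and $O(h)$, so (4) yields

$$\delta=\bar Z_1-h\beta+O(h^3+hM^{-1/2}). \tag{6}$$

With (5) and $Mh^2=M^2/N$, this proves part 1.

Next, $(\mu^+-\mu)/h=\frac12(\Lambda/N)^{-1}\overline{F(U-\delta,J)}$. Expand this cubic in $\delta=O(h+M^{-1/2})$. Since $\mathbb E\,\partial_UF(G,\mathbf I)=0$, equation (3) gives

$$\overline{\partial_UF}=O(h^2+M^{-1/2}),\qquad \overline{\partial_U^2F}=O(h+M^{-1/2}),\qquad \overline{\partial_U^3F}=O(1).$$

The terms containing $\delta$ therefore total $O(h^3+hM^{-1/2}+M^{-1})$. By (4), the mean of $\frac12\bar F$ cancels $-h\beta$ in (6). Hence

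$$\sqrt N(\mu^+-\hat\theta)=\zeta+O\big(\sqrt Mh^3+h+M^{-1/2}\big),\qquad 
\zeta=\frac1{2\sqrt M}\sum_m\big(F(Z_{1,m},\mathbf I)-\mathbb EF(Z_1,\mathbf I)\big).$$

Finally, $\mathbb E|\zeta|^2\to\frac14\mathbb E\big[|G|^2(|G|^2-d-2)^2\big]=d(d+2)/2$, and $Mh^6=M^4/N^3$. Substituting in (5) proves parts 2 and 3. ∎

## Appendix B. Tools for the lower bounds

**An information bound.** Let a finitely supported random index $g$ select a model and a true value. Let $\mathcal S$ be the messages, and let $\theta'$ be a draw from the centralized posterior. By convexity of KL, the average risk of any rule is at least $\mathbb E\,\mathrm{KL}(P_{\theta'|g,\mathcal S}\,\|\,q)$. This is minimized by $q=P_{\theta'|\mathcal S}$, so

$$\mathcal R_M\ge\mathsf I(g;\theta'\,|\,\mathcal S)=\mathsf I(g;\theta',\mathcal S)-\mathsf I(g;\mathcal S). \tag{7}$$

**The base model.** Let $X_2$ be a random symmetric matrix with mean $\mathbf I$ and a smooth density supported in $\{\frac12\mathbf I\preceq x_2\preceq\frac32\mathbf I\}$. Let $X_1|X_2\sim\mathcal N(0,X_2)$, and write $f_0$ for the joint density. Put

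$$\ell_0(x,t)=x_1^\top t-\tfrac12t^\top x_2t .$$

Then $f_0e^{\ell_0(\cdot,t)}$ is a density for every $t$. It describes a Gaussian measurement of $t$ with random, observed precision.

Fix $K$. On a ball where $f_0$ is bounded below, choose smooth compactly supported functions dual to the monomials of degree at most $K$. Adding small multiples of them to $f_0$ gives a density $f$ with any prescribed cumulants of orders $1,\dots,K$ close to those of $f_0$. This $f$ depends smoothly on the cumulants.

All our models have the form

$$p(x|t)\propto f(x)\exp\{\ell^\circ(x,t)-\ell^\circ(x,\theta)\}, \tag{8}$$

where $\ell^\circ$ is a polynomial of bounded degree, affine in $x$ and close to $\ell_0$, and $\theta$ is close to $0$. At the true value $\theta$, the data have density $f$.

In the base model, $-\mathbb E_s\nabla^2\ell(X,t)=\mathbf I$ for all $s,t$. By continuity, the models (8) satisfy the first part of (1) with $c_0=1/4$. Gaussian tails give the second part. The message $(\theta_m,C_m^{-1}/n)$ is a function of the local sample mean $\bar X$. Near $(0,\mathbf I)$ this function is a diffeomorphism, being a small perturbation of $(x_1,x_2)\mapsto(x_2^{-1}x_1,x_2)$.

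**Lemma 1.** *Let $\bar X$ be the mean of $n$ draws from such an $f$. Let $\Gamma$ have polynomial growth and, near $\mathbb EX$, be jointly smooth in $x$, in $1/n$, and in finitely many parameters ranging over a compact set. The following hold uniformly.*

*(a) Suppose $\Gamma$ is a local diffeomorphism, and let $y_0$ be its value at $x=\mathbb EX$, $1/n=0$. For each $k$, the law of $(\Gamma(\bar X)-y_0)/h$ equals $\varphi\,(1+\sum_{j=1}^{k-1}h^jP_j)$ up to $O(h^k)$ in polynomially weighted total variation. Here $\varphi$ is a Gaussian density, and $P_j$ is a polynomial of degree at most $3j$ with coefficients smooth in the parameters. If the statistic is $W+hV(W)+O(h^2)$ with $W=(\bar X-\mathbb EX)/h$, and $\kappa_3$ is the third cumulant of $f$, then*

$$\varphi P_1=-\tfrac16\kappa_3[\nabla,\nabla,\nabla]\varphi-\operatorname{div}(V\varphi). \tag{9}$$

*(b) Take two statistics as in (a), both standardized about the center of the first. If their moments up to order $3k$ agree to $O(h^k)$, their laws are within $O(h^k)$ in total variation.*

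*(c) A joint cumulant of order $r$ of components of $\Gamma(\bar X)$ has an asymptotic expansion $\sum_{j\ge r-1}a_jn^{-j}$, with $a_j$ smooth in the parameters.*

*Proof.* For the identity map, (a) is the local Edgeworth expansion [15, Thm. 19.2]. Its proof uses only bounds on moments, on the inverse covariance and on $\int|\hat f|$, together with $\sup_{|\xi|\ge\delta}|\hat f(\xi)|<1$. All of these are uniform here. The general case follows by changing variables on $|W|\le\log n$ and expanding in $h$, as in [16].

For (b), the two Gaussian factors differ by $O(h)$ in mean and covariance. Expand one about the other. Up to $O(h^k)$, the difference of the laws is then a Gaussian density times a polynomial of degree at most $3k$. Its moments up to that order are $O(h^k)$, so the polynomial is $O(h^k)$.

Part (c) is the James–Mayne theorem [17], [16], applied to a Taylor polynomial of $\Gamma$ of high enough degree. ∎

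We fix $k\ge2$, depending only on $\varepsilon$, such that $Mh^k\le1/n$.

## Appendix C. Proof of Theorem 2

**The models.** For small $a\in\mathbb R^d$, let $T$ be the symmetric tensor with $T[z,z,z]=-12|z|^2a^\top z$. Let $f$ have the cumulants of $f_0$ up to order four, with two exceptions: $\kappa(X_1,X_1,X_1)=T$ and $\kappa(X_1,X_2,X_2)=L(a)$. Both vanish under $f_0$, and the linear map $L$ is chosen below. With $u=t-\theta$, use (8) with

$$\ell^\circ(x,t)=x_1^\top u-\tfrac14T[x_1,u,u]-\tfrac12u^\top x_2u .$$

The cumulant generating function of $f_0$ at $(\alpha,B)$ is $\log\mathbb E\exp\langle X_2,B+\frac12\alpha\alpha^\top\rangle$. The log normalizer in (8) is therefore

$$\big(-\tfrac14+\tfrac16\big)T[u,u,u]+O\big(|a|^2|u|^4+|u|^5\big).$$

Write $\bar X=(hW_1,\mathbf I+hW_2)$. Solving for the mode and evaluating the Hessian gives

$$\frac{\theta_m-\theta}h=W_1-h\Big(W_2W_1+\tfrac14T[W_1,W_1]+\frac{\theta}{q_0}\Big)+O(h^2),$$
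$$\frac{C_m^{-1}/n-\mathbf I}h=W_2+h\Big(\frac{\mathbf I}{q_0}+\tfrac12T[W_2W_1]+O(|a|^2+|a||\theta|)\Big)+O(h^2).$$

Apply Lemma 1(a). The Gaussian $\varphi(z_1,z_2)$ does not depend on $(a,\theta)$, has independent blocks, and makes $z_1$ standard normal. Put $\tau_i=\sum_jT_{ijj}$. By (9), the part of $P_1$ that is linear in $a$ at $\theta=0$ has four terms.

Two of them come from $L(a)$ and from $\frac12T[W_2W_1]$. Each is a sum of coordinates of $z_1$ times centered quadratic forms in $z_2$. Every such sum arises from some value of $L(a)$, so we choose $L$ to make these two terms cancel. The other two add up to

$$\tfrac16\big(T[z_1,z_1,z_1]-3\tau^\top z_1\big)-\tfrac14\big(T[z_1,z_1,z_1]-2\tau^\top z_1\big)=|z_1|^2a^\top z_1 .$$

**The limit experiment.** For $g$ in a fixed finite subset of $\mathbb R^d$, set

$$a=g\sqrt{n/M},\qquad \theta=-(d+2)g/\sqrt N .$$

Since $M/N^{1/2}\to\infty$, we have $a\to0$, and these models eventually lie in $\mathcal P$. The node observes $Y_m=h^{-1}(\theta_m,\,C_m^{-1}/n-\mathbf I)$. This is the statistic above with its first block shifted by $-(d+2)g/\sqrt M$.

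Restrict the expansion of the law of $Y_m$ to $|y|\le\log n$ and normalize it, obtaining a density $\pi_g$. The normalizing factor differs from one by $O(n^{-j})$ for every $j$. The joint law of the messages is within $O(1/n)$ of $\pi_g^{\otimes M}$, and

$$\frac{\pi_g(y)}{\pi_0(y)}=1+\frac{g^\top\chi(y)+o(1)(1+|y|)^C}{\sqrt M},\qquad \chi(y)=(|y_1|^2-d-2)\,y_1. \tag{10}$$

Indeed, the omitted terms have coefficients of order $h|a|^2$, $h^2|a|$, $hM^{-1/2}$ or $M^{-1}$, all of which are $o(M^{-1/2})$.

Let $\xi=M^{-1/2}\sum_m\chi(Y_m)$. Under $\varphi$, the covariance of $\chi$ is $2(d+2)\mathbf I$. Expanding the logarithm of (10), the log likelihood ratio of all the messages is $g^\top\xi-(d+2)|g|^2+o_P(1)$. By Le Cam's third lemma [18], under index $g$,

$$\xi\Rightarrow\mathcal N\big(2(d+2)g,\ 2(d+2)\mathbf I\big).$$

Now let $g$ be random, and write $\iota(\gamma)=\mathsf I(g;\sqrt\gamma\,g+G)$. The posterior entropy of $g$ is a bounded continuous function of the likelihood ratios. Hence $\mathsf I(g;\mathcal S)\to\iota(2(d+2))$.

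**What the centralized posterior adds.** Let $\xi'=M^{-1/2}\sum_mY_{m,1}$. At $g=0$, $Y_{m,1}$ has mean zero by symmetry. Since $y_1$ and $\chi$ are uncorrelated under $\varphi$, equation (10) gives $\mathbb EY_{m,1}=o(M^{-1/2})$ for each $g$. Also, $Y_{m,1}-W_{1,m}$ has variance $O(h^2)$. Therefore $\xi'=M^{-1/2}\sum_mW_{1,m}+o_P(1)$.

The score at the true value is $X_1$, and $\mathcal I=\mathbf I$. The description of the centralized posterior in Appendix A gives

$$\sqrt N\theta'-\xi'\Rightarrow-(d+2)g+G,$$

jointly with $\xi$, where $G$ is independent of $g$ and of the limit of $\xi$. The two limits are Gaussian observations of $g$ with total precision $(d+2)^2+2(d+2)=(d+2)(d+4)$. By (7), data processing, and weak lower semicontinuity of mutual information,

$$\liminf\mathcal R_M\ge\iota\big((d+2)(d+4)\big)-\iota\big(2(d+2)\big).$$

Let the law of $g$ approach $\mathcal N(0,R\mathbf I)$ through finitely supported laws with covariance $R\mathbf I$. Use lower semicontinuity for the first term and the Gaussian capacity bound for the second. This gives

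$$\liminf\mathcal R_M\ge\frac d2\log\frac{1+(d+2)(d+4)R}{1+2(d+2)R}.$$

Letting $R\to\infty$ finishes the proof. ∎

## Appendix D. Proof of Theorem 3

We first take $d=1$. We change the likelihood without changing the message, choose the change so that the likelihood is correctly normalized about a displaced true value, and then realize it with i.i.d. observations.

**Step 1: changing the likelihood invisibly.** Let $K=4k$ and $\theta=\vartheta/n^2$. For a small vector $\mathbf p=(e_4,e_5,b_3,\dots,b_K)\in\mathbb R^K$, define

$$\ell_{\mathbf p}(x,u)=x_1\eta(u)-\tfrac12x_2u^2+\psi(u),$$
$$\eta(u)=u+e_4u^4+e_5u^5,\qquad \psi(u)=\frac{b_3u^3+b_4u^4}n+\sum_{r=5}^Kb_ru^r .$$

Let $\bar X$ be the mean of $n$ draws from $f_0$, and let $t=\bar X_1/(\bar X_2+1/(nq_0))$ be the unconstrained base mode. For $|t|\le1/2$, define $V\in\mathbb R^2$ by the linear equations

$$\partial_u^j\ell_{\mathbf p}(V,t)=\partial_u^j\ell_0(\bar X,t),\qquad j=1,2. \tag{11}$$

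Their determinant, $t\eta''(t)-\eta'(t)$, is close to $-1$. For larger $|t|$, multiply $\mathbf p$ in (11) by an even smooth cutoff in $t$ that vanishes for $|t|\ge1$. Then $V$ is a smooth function of $\bar X$ that fixes $(0,1)$, and $V-\bar X$ is bounded.

Off a negligible event, $\ell_{\mathbf p}(V,\cdot)$ and $\ell_0(\bar X,\cdot)$ produce the same message. Moreover,

$$\ell_{\mathbf p}(V,u)=\ell_0(\bar X,u)+R_t[V_1\eta+\psi](u)+\text{const}, \tag{12}$$

where $R_t[F]$ is $F$ minus its second-order Taylor polynomial at $t$.

**Step 2: the normalization equations.** Define

$$\Phi(u)=\frac1n\log\mathbb E\exp\big\{n\big(\ell_{\mathbf p}(V,u)-\ell_{\mathbf p}(V,\theta)\big)\big\},$$

and let $\Phi_j$ be its Taylor coefficients at $\theta$. We will solve $\Phi_1=\dots=\Phi_K=0$ for $\mathbf p$.

Put $\kappa_r=n^{r-1}\operatorname{cum}_r(V)$. Each $\Phi_j$ is a polynomial in $\mathbf p$, $\theta$, $1/n$ and $\kappa_1,\dots,\kappa_j$. By Lemma 1(c), it has an expansion in nonnegative integer powers of $1/n$, with coefficients smooth in $(\mathbf p,\vartheta)$. The expansion can be differentiated, because derivatives of cumulants of $V$ are joint cumulants of $V$ and $\partial_{\mathbf p}V$.

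Set $u=\theta+hv$. Since $t$ and $V_1$ are $O(h)$, equation (12) shows that the exponent in $\Phi$ is a polynomial in $v$ whose coefficients differ by $O(h^3)$ from those of $n\ell_0(\bar X,hv)$. As $\mathbb Ee^{n\ell_0(\bar X,hv)}=1$, this gives $nh^j\Phi_j=O(h^3)$. Only integer powers of $1/n$ occur in $\Phi_j$. Therefore

$$\Xi_n(\mathbf p,\vartheta)=(n^2\Phi_1,\ n^2\Phi_2,\ n\Phi_3,\ n\Phi_4,\ \Phi_5,\dots,\Phi_K)$$

converges in $C^1$ near the origin to a smooth map $\Xi$. Also, $\Xi_n(0,0)=0$.

**Step 3: the Jacobian.** At the origin, a variation $(\dot\eta,\dot\psi)$ gives, by (12),

$$\dot\Phi(u)=\mathbb E\Big[e^{n\ell_0(\bar X,u)}\big(R_t[F](u)-R_t[F](0)\big)\Big],\qquad F=\bar X_1\dot\eta+\dot\psi,$$

up to errors of order $n^{-j}$, for every $j$, in each Taylor coefficient.

Take $F=u^r$ or $F=\bar X_1u^{r-1}$. The vector $(\bar X_1/h,\ t/h,\ \bar X_2)$ converges to $(G,G,1)$ with all moments, and the limiting weight $e^{Gv-v^2/2}$ shifts $G$ to $s=v+G$. So $h^{-r}\dot\Phi(hv)$ converges coefficientwise to $\mathbb E\big[R_s[F](v)-R_s[F](0)\big]$, with $\bar X_1$ replaced by $s$. These limits follow from

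$$R_s[u^r](v)=\sum_{j=3}^r\binom rjs^{r-j}(-G)^j,\qquad R_s[u^r](0)=-\binom{r-1}2s^r .$$

| Parameter | $F$ | Limit |
|---|---|---|
| $b_3$ | $u^3$ | $3v+v^3$ |
| $b_5$ | $u^5$ | $45v+60v^3+6v^5$ |
| $e_4$ | $\bar X_1u^4$ | $24v+30v^3+3v^5$ |
| $b_4$ | $u^4$ | $18v^2+3v^4$ |
| $b_6$ | $u^6$ | $315v^2+150v^4+10v^6$ |
| $e_5$ | $\bar X_1u^5$ | $195v^2+90v^4+6v^6$ |

By reflection symmetry, $\dot\Phi$ has the parity of $r$. Because $b_3$ and $b_4$ carry a factor $1/n$, their columns of the limiting Jacobian vanish in rows five and higher. The first six rows, restricted to the six parameters in the table, thus split into an odd and an even block. Their determinants are

$$\det\begin{pmatrix}3&45&24\\1&60&30\\0&6&3\end{pmatrix}=9,\qquad 
\det\begin{pmatrix}18&315&195\\3&150&90\\0&10&6\end{pmatrix}=180 .$$

For $b_r$ with $r\ge7$, we have $\dot\Phi_j=O(h^{r-j})$ for $j\le r$. Its column therefore vanishes in rows $j<r$, and it has entry $\binom{r-1}2$ in row $r$. So $\partial_{\mathbf p}\Xi(0,0)$ is block triangular and invertible.

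By $C^1$ convergence, the implicit function theorem applies uniformly in large $n$. For some $c>0$ and all $|\vartheta|\le c$, there is $\mathbf p=O(|\vartheta|)$ with $\Phi_1=\dots=\Phi_K=0$.

**Step 4: an i.i.d. model.** Uniformly in $n$, the $\kappa_r$ are within $O(|\mathbf p|)$ of the cumulants of $f_0$. After reducing $c$, choose $f$ as in Appendix B with cumulants $\kappa_1,\dots,\kappa_K$, and use (8) with $\ell^\circ=\ell_{\mathbf p}$. This model lies in $\mathcal P$. At its true value $\theta$, its sample mean $\bar X^f$ has exactly the moments of $V$ up to order $K$.

The log normalizer in (8) vanishes at $\theta$, and its first $K$ Taylor coefficients there are $\Phi_1,\dots,\Phi_K$, which are zero. Omitting it therefore changes the standardized message by only $O(h^{K-2})$.

With the normalizer omitted, Taylor's formula determines the moments of the standardized message up to order $3k$, with error $O(h^k)$, from the moments of $(\bar X^f-(0,1))/h$ up to order $4k=K$. We may thus replace $\bar X^f$ by $V$. By (11), this produces the base message.

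Lemma 1(b) now shows that the law of one message is within $O(h^k)$ of its law in the base model at true value $0$. For general $d$, take a product of $d$ such models. The $M$ messages are then within $O(Mh^k)=O(1/n)$ of the base law. This proves the first claim.

**Step 5: the risk.** Let $g=\sqrt N\theta$ be uniform on the integer points with $\|\theta\|_\infty\le cn^{-2}$. Its entropy satisfies $H(g)\ge d\log(c\sqrt N/n^2)$.

The messages can be coupled to messages independent of $g$, with failure probability $O(1/n)$. Hence $\mathsf I(g;\mathcal S)\le\log2+O(n^{-1}\log N)$.

By Appendix A, $\mathbb E|\sqrt N\theta'-g|^2=O(1)$. So $g$ minus the nearest integer point to $\sqrt N\theta'$ is an integer vector with bounded second moment, and $H(g|\theta')=O(1)$. Now (7) gives

$$\mathcal R_M\ge H(g)-O(1)\ge\frac d2\log\frac N{n^4}-O(1)=\frac d2\log\frac{M^4}{N^3}-O(1).\qquad∎$$
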